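# A SIMPLE AUTOMATIC METHOD FOR GENERATING RANDOM VARIATES WITH A CONVEX CHARACTERISTIC FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Devroye's theorem on the exact generation of random variates from a convex characteristic function that is available only as a subprogram. The distribution is a scale mixture of Fejér densities, and the chords of the characteristic function locate the random scale well enough to run a rejection algorithm. With exact real arithmetic, the method halts almost surely for every Pólya characteristic function, and no constants have to be supplied. On Devroye's class, the running time has a finite mean and an exponential tail. If the characteristic function $\phi$ is integrable and $1-\phi(t)\sim ct^\gamma$ as $t\downarrow0$, then, once a starting scale has been computed, a sum of $n$ independent terms is generated in expected time bounded uniformly in $n$.

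**Key words.** random variate generation, characteristic functions, Pólya's criterion, rejection method, convexity, expected time complexity

**AMS subject classification.** Primary 65C10

**1. Introduction.** A subprogram returns the value of a characteristic function $\phi$ at any point we choose, and we want a random variate $X$ whose characteristic function is exactly $\phi$. We use the idealized computer of Devroye (1986a). It stores real numbers, and it needs one unit of time to draw an independent uniform variate, to evaluate $\phi$, or to perform a standard operation such as a comparison, a division, a cosine or a power.

Let $\Pi$ be the class of *Pólya characteristic functions*: the real, even, continuous functions that are convex on $[0,\infty)$, equal 1 at the origin, and tend to 0 at infinity. They are nonincreasing on $[0,\infty)$, and $0\le\phi(t)<1$ for $t>0$. Devroye (1986a) considered the subclass $M_\theta$, $\theta=(A,B,C,\alpha,\beta)$, defined by

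$$t^{1+\alpha}\phi(t)\le A,\qquad 1-\phi(t)\le Bt^\beta\quad(t>0),\qquad \frac1\pi\int_0^\infty\phi=C,$$

where $\alpha,\beta\in(0,1]$. His main result (Algorithm A3 and Lemmas 5.4, 8.6 and 9.2 of that paper) has three parts.

(a) Given $\theta$ and the subprogram, $X$ can be generated exactly in almost surely finite time.

(b) The expected number of candidates in his rejection algorithm is

$$\int H=2\Big(Cx_0+\frac{DB}{\beta x_0^\beta}\Big),\qquad D=\pi^{\beta-1}(2+2^{\beta-1}),\tag{1.1}$$

where $x_0>0$ is computed from $\theta$. The work spent on testing the candidates has finite moments of every order $r\in(0,1)$, and exceeds $m$ with probability $O(\log m/m)$.

(c) If $1-\phi(t)\sim ct^\gamma$ as $t\downarrow0$, and the parameters of $\phi^n$ are known, these bounds hold for $\phi^n$ uniformly in $n$.

We prove a stronger statement for Algorithm A of § 4. Its only inputs are the subprogram and a starting value $t_0>0$. A *step* is one pass through one of its loops, and the running time is at most a constant times the total number of steps $N$.

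THEOREM. *Let $\phi\in\Pi$ and $t_0>0$.*

(1) *Algorithm* A *halts almost surely, and its output has characteristic function $\phi$. The number of candidates is geometric with mean $8/\pi$.*

(2) *Assume that $C=\pi^{-1}\int_0^\infty\phi<\infty$, and that $1-\phi(t)\le Bt^\beta$ for all $t>0$, where $\beta\in(0,1]$. Put*

$$K=\frac{2\pi C}{t_0}+\frac{Bt_0^\beta}{\beta}.$$

*Then, for all integers $m\ge0$,*

$$E(N)\le19+2K,\qquad P(N>3m+2)\le K2^{-\beta m}+6(2/3)^{m/2}.$$

(3) *Assume that $C<\infty$, and that $1-\phi(t)\sim ct^\gamma$ as $t\downarrow0$ for some $c,\gamma>0$. Then $\phi^n\in\Pi$. If Algorithm* A *is applied to $\phi^n$ with $t_0=C_n=\pi^{-1}\int_0^\infty\phi^n$, the bounds of* (2) *hold with $\beta=\gamma$ and with a constant $K$ that does not depend on $n$.*

On $M_\theta$, the choice $t_0=\pi/x_0$ gives $K\le\int H$, because $2D>\pi^\beta$. Thus the whole running time has mean $O(\int H)$ and an exponential tail. In contrast, Devroye (1986a, § 8) indicates that the expected time of his algorithm is infinite in most cases.

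The earlier proof, which is also presented in Devroye (1986b, § XIV.3), works with the density of $X$. It needs two integral representations of that density, a generator for each, a generalized rejection principle, and an analysis of a slowly converging series. We know of no other exact method for $M_\theta$ that uses only values of $\phi$. The generators of Devroye (1981) and Barabesi and Pratelli (2015) require evaluations of the density, and the black-box method of Brück (2024) is approximate.

Our proof never uses the density of $X$. It starts from the classical fact that $\phi$ is a mixture of triangles with a random half-width $Z$ (Dugué and Girault (1955); see Feller (1971, Chap. XV)). Devroye (1984) based a generator on this fact. That generator is not automatic, since the distribution function of $Z$ involves $\phi'$. Our observation is that $Z$ need not be computed: chords of $\phi$ trap it in intervals that shrink geometrically, and this is enough to decide a rejection test.

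The other ingredients are known. A doubling search followed by rejection is the inversion-rejection method, and our dominating curve is the usual one for the Fejér density (Devroye (1986b, §§ VII.4 and IV.6)). Deciding a test from converging bounds is the idea of the series method (Devroye (1986b, § IV.5)). The form used here, with an approximated hidden variable and a Lipschitz conditional density, is the "refine until accept/reject" scheme of Blanchet and Murthy (2018, § 2.1).

The inequalities that we need are proved in §§ 2 and 3. Parts (1), (2) and (3) of the theorem are proved in §§ 4, 5 and 6. None of the remarks is needed for the proof.

**2. Inequalities for convex characteristic functions.** Throughout, $\phi\in\Pi$. We include a proof of the mixture representation.

LEMMA 2.1 (Pólya (1949), Dugué and Girault (1955)). *There is a random variable $Z$ with values in $(0,\infty)$ such that*

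$$\phi(t)=E(1-|t|/Z)_+,\qquad t\in R.$$

*Proof.* Put $G(s)=s\phi(1/s)$, $s>0$. On $(0,\infty)$, $\phi$ is a supremum of affine functions $p+qt$. Hence $G$ is the supremum of the functions $ps+q$, and is convex. Since $G(0+)=0$, we have $G(s)=\int_0^sF$, where the right derivative $F$ is nondecreasing and right-continuous.

The average of $F$ over $(0,s)$ is $\phi(1/s)$, which tends to 0 as $s\downarrow0$ and to 1 as $s\to\infty$. Thus $F$ is the distribution function of a random variable $S$ in $(0,\infty)$, and $G(s)=E(s-S)_+$. Take $Z=1/S$ and $s=1/|t|$. ∎

For $0<a<b$, the line through $(a,\phi(a))$ and $(b,\phi(b))$ meets the vertical axis at height

$$I(a,b)=\frac{b\phi(a)-a\phi(b)}{b-a}.$$

LEMMA 2.2 (the chord inequality). *Let $Q(z)=P(Z>z)$. Then*

$$Q(b)\le I(a,b)\le Q(a),\qquad 0<a<b.$$

*Proof.* For the single triangle $(1-|t|/z)_+$, this height is 0 if $z\le a$, and 1 if $z>b$. If $a<z\le b$, it is $(1-a/z)/(1-a/b)\in(0,1]$. Since $I(a,b)$ is linear in $\phi$, we can put $z=Z$ and take expectations. ∎

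**3. A family of densities.** By Fourier inversion, $(1-|t|/z)_+$ is the characteristic function of the Fejér density

$$k_z(x)=\frac1{2\pi}\int(1-|t|/z)_+\cos(tx)\,dt=\frac{1-\cos(zx)}{\pi zx^2}.$$

LEMMA 3.1. *For all real $x$ and all $z,w,T>0$,*

(i) $|k_z(x)-k_w(x)|\le|z-w|/(2\pi)$;

(ii) *if $T\le z\le4T$, then* $k_z(x)\le h_T(x)$, *where* $h_T(x)=\dfrac2\pi\min\Big(T,\dfrac1{Tx^2}\Big)$.

*Proof.* The two triangles are nested and have areas $z$ and $w$, so the integral formula gives (i). The two formulas for $k_z$ give $k_z(x)\le z/(2\pi)$ and $k_z(x)\le2/(\pi zx^2)$, and (ii) follows. ∎

The identity

$$\int_{-\infty}^\infty\min(p,q/x^2)\,dx=4\sqrt{pq},\qquad p,q>0,\tag{3.1}$$

shows that $\int h_T=8/\pi$. If $V_1,V_2,V_3$ are independent and uniform on $[-1,1]$, then $V_1/V_2$ has density $\frac14\min(1,x^{-2})$. Hence the point with coordinates $X=V_1/(TV_2)$ and $Y=|V_3|h_T(X)$ is uniform on the region under $h_T$.

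**4. The algorithm.** The first two loops find an interval $(T,4T]$ containing $Z$. The rest is rejection from $h_T$, with the interval trisected whenever a test is too close to call.

```
A.  Generate U uniformly on (0,1).  Set T ← t₀.
    WHILE U < I(T,2T) DO T ← 2T.
    WHILE U ≥ I(T,2T) DO T ← T/2.
    Set a ← T, b ← 4T.
    REPEAT
        Generate V₁, V₂, V₃ independently and uniformly on [−1,1].
        Set X ← V₁/(T V₂),  Y ← |V₃| h_T(X).
        WHILE |Y − k_a(X)| ≤ (b − a)/(2π) DO
            Set a' ← (2a + b)/3,  b' ← (a + 2b)/3.
            IF U < I(a',b') THEN a ← a' ELSE b ← b'.
    UNTIL Y < k_a(X).
    EXIT with X.
```

Note that $U$ is drawn only once, and that $a$ and $b$ are not reset after a rejection. We have $N=N_1+N_2+N_3$, where $N_1$ counts the doublings and halvings, $N_2$ the candidates $(X,Y)$, and $N_3$ the trisections.

*Proof of part* (1). Realize $Z$ by inversion, as $Z=\min\{z>0:Q(z)\le U\}$. Then $Z>z$ if and only if $U<Q(z)$, so $Z$ has the distribution given in Lemma 2.1. By Lemma 2.2, for any $0<a<b$,

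$$U<I(a,b)\ \Rightarrow\ Z>a,\qquad\qquad U\ge I(a,b)\ \Rightarrow\ Z\le b.\tag{4.1}$$

A doubling thus requires $T<Z$, and a halving requires $2T\ge Z$, so the first two loops end. The second is executed at least once. When it ends, we therefore have $I(2T,4T)\le U<I(T,2T)$, and so

$$T<Z\le4T.\tag{4.2}$$

By (4.1), each trisection preserves $a<Z\le b$. It also multiplies $b-a$ by $2/3$.

Now condition on $U$, which fixes $Z$ and $T$. By Lemma 3.1(i), $k_a$ is always within $(b-a)/(2\pi)$ of $k_Z$. Hence a trisection can occur only if

$$|Y-k_Z(X)|\le(b-a)/\pi.\tag{4.3}$$

Since $Y\ne k_Z(X)$ almost surely, the inner loop ends. At that moment $|Y-k_a(X)|>|k_Z(X)-k_a(X)|$, so $Y<k_a(X)$ if and only if $Y<k_Z(X)$.

The algorithm therefore stops at the first candidate that falls under $k_Z$. The candidates are independent and uniform under $h_T$, and $k_Z\le h_T$ by (4.2) and Lemma 3.1(ii). This is the ordinary rejection method of von Neumann (1951). Given $U$, the number $N_2$ is geometric with mean $\int h_T=8/\pi$, and the output has density $k_Z$. Consequently

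$$E(e^{itX})=E(1-|t|/Z)_+=\phi(t).\qquad∎$$

**5. Analysis of the running time.** Only the initial search needs assumptions on $\phi$ beyond membership in $\Pi$.

LEMMA 5.1 (the trisections). *For all $\phi\in\Pi$ and all integers $m\ge0$,*

$$P(N_3>m)\le5(2/3)^{m/2},\qquad E(N_3)\le14.$$

*Proof.* Condition on $U$, and regard the candidates as the first terms of an infinite i.i.d. sequence. After $m$ trisections, $b-a=3T(2/3)^m$. By (4.3), a further trisection requires one of the first $N_2$ candidates to lie in the band

$$|y-k_Z(x)|\le\delta,\qquad\delta=3T(2/3)^m/\pi.$$

By (3.1), the part of this band under $h_T$ has area

$$\lambda\le\int\min\Big(2\delta,\frac2{\pi Tx^2}\Big)dx=\frac{8\sqrt3}\pi(2/3)^{m/2}\le5(2/3)^{m/2}.$$

The $i$th candidate lies in the band with probability $\pi\lambda/8$, independently of the event $N_2\ge i$. Thus

$$P(N_3>m\mid U)\le\frac{\pi\lambda}8\sum_{i\ge1}P(N_2\ge i\mid U)=\lambda.$$

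Finally, $E(N_3)\le8+\sum_{m\ge8}5(2/3)^{m/2}<14$. ∎

LEMMA 5.2 (the search). *Under the assumptions of part* (2), *for all real $u\ge0$,*

$$P(N_1>u+2)\le K2^{-\beta u},\qquad E(N_1)\le2+K/\log2.$$

*Proof.* If there is at least one doubling, then there is exactly one halving, and the final $T$ is $2^{N_1-2}t_0$. Otherwise it is $2^{-N_1}t_0$. In both cases (4.2) gives

$$N_1\le2+|\log_2(Z/t_0)|.$$

By Lemma 2.1, $E(Z)=\int_{-\infty}^\infty\phi=2\pi C$, and $P(Z\le t)\le1-\phi(t)\le Bt^\beta$. Using Markov's inequality,

$$P(N_1>u+2)\le P(Z>2^ut_0)+P(Z<2^{-u}t_0)\le\frac{2\pi C}{t_0}2^{-u}+Bt_0^\beta2^{-\beta u}.$$

The right-hand side is at most $K2^{-\beta u}$, and its integral over $u\ge0$ is $K/\log2$. ∎

*Proof of part* (2). Add the bounds of Lemmas 5.1 and 5.2 to the bounds $E(N_2)<3$ and $P(N_2>m)=(1-\pi/8)^m\le(2/3)^{m/2}$. ∎

*Remark* 5.1. (*The number of candidates.*) The mean $8/\pi$ is smaller than (1.1) for every $\phi\in M_\theta$. To see this, minimize (1.1) over $x_0$, and use $\pi C\ge\int_0^\infty(1-Bt^\beta)_+\,dt=B^{-1/\beta}\beta/(1+\beta)$. This gives

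$$\int H\ge2\Big(1+\frac1\beta\Big)(DBC^\beta)^{1/(1+\beta)}\ge2\Big(\frac{(1+1/\beta)(2+2^{\beta-1})}\pi\Big)^{1/(1+\beta)}.$$

Since $2^{\beta-1}\ge\beta$, the numerator is at least $3+\beta+2/\beta\ge6$. Hence $\int H\ge2\sqrt{6/\pi}>8/\pi$.

**6. Simulation of sums.** A sum of $n$ independent copies of $X$ has characteristic function $\phi^n$, which costs one call of the subprogram and one power. The $n$th power of a nonnegative convex function is convex, so $\phi^n\in\Pi$. It remains to bound $K$.

*Proof of part* (3). Convexity gives $1-\phi(t)\ge t(1-\phi(1))$ on $[0,1]$, so $\gamma\le1$. The ratio $(1-\phi(t))/t^\gamma$ is positive and continuous on $(0,\infty)$, and it tends to $c$ at 0 and to 0 at infinity. Hence there are constants $c_1,c_2>0$ with

$$1-\phi(t)\ge c_1t^\gamma\quad(0<t\le1),\qquad 1-\phi(t)\le c_2t^\gamma\quad(t>0).$$

The second inequality gives $1-\phi^n(t)\le nc_2t^\gamma$. Thus part (2) applies to $\phi^n$ with $B=nc_2$ and $\beta=\gamma$. The first inequality gives

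$$\pi C_n\le\int_0^1e^{-nc_1t^\gamma}dt+\phi(1)^{n-1}\int_1^\infty\phi=O(n^{-1/\gamma}).\tag{6.1}$$

With $t_0=C_n$, we obtain $K=2\pi+nc_2C_n^\gamma/\gamma$, which is bounded in $n$. This completes the proof of the theorem. ∎

*Remark* 6.1. (*Unknown $C_n$.*) Statement (c) assumes that $C_n$ is known, but we can do without it. By (6.1), $K$ stays bounded for any $t_0$ of exact order $n^{-1/\gamma}$. Starting from 1, double or halve to find $t_0$ with $\phi^n(t_0)\ge\frac12>\phi^n(2t_0)$. Then $nc_2(2t_0)^\gamma\ge\frac12$. For large $n$ we also have $t_0<1$, and hence $nc_1t_0^\gamma\le\log2$. So $t_0$ has the required order. Finding it takes $O(1+\log n)$ operations, once for each $n$.

*Remark* 6.2. (*The stable limit.*) As for Devroye's algorithm (1986a, Remark 9.1), the performance in part (3) converges to that for the stable law $\psi(t)=\exp(-|t|^\gamma)$, started at $C_\psi=\pi^{-1}\int_0^\infty\psi$.

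Indeed, the bounds behind (6.1) and dominated convergence give $(nc)^{1/\gamma}C_n\to C_\psi$, so that $\phi^n(C_nt)\to\psi(C_\psi t)$ for every $t$. The number $N$ is unchanged when the inputs $\phi,t_0$ are replaced by $\phi(t_0\,\cdot),1$. Run all the rescaled algorithms with the same uniform variates. Almost surely, the limiting run compares $U$ with finitely many values of $I$ and meets no tie. The $n$th run then takes the same steps for all large $n$. Thus $N$ converges in distribution, and by the uniform tail bound all its moments converge.
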